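# On the moments needed for adaptivity of wavelet thresholding with negatively super-additive dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic regression on an equispaced grid with negatively super-additive dependent (NSD) noise whose moments of order $\nu>2$ are bounded. We consider all estimators that compute each wavelet coefficient from the empirical coefficients of its own level and of boundedly many neighbouring levels. For this class we find the exact order of the optimal $L^2$ risk on Besov balls with $p\ge1$ and $s>1/p$, with and without a constraint on the risk at zero. The rate $n^{-2s/(2s+1)}$ is attainable on each ball separately if and only if $\nu\ge3$, and on all balls simultaneously if and only if $\nu\ge4$. If each decision uses only $n^{o(1)}$ coefficients, as with term-by-term thresholding or logarithmic blocks, no finite number of moments gives adaptation to all these balls. The upper bounds are attained by thresholding each coefficient according to its rank. The lower bounds also hold for independent Student noise with $\nu$ degrees of freedom.

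## 1. Introduction

Consider the regression model

$$Y_m=g(x_m)+\varepsilon_m,\qquad x_m=m/n,\quad m=1,\dots,n,\tag{1.1}$$

where $n=2^J$, the unknown function $g$ has period one, and the noise is centred. The noise may be dependent in the following sense, due to Hu (2000).

**Definition 1.1.** A function $\phi$ on $\mathbb R^n$ is super-additive if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$. A random vector $\varepsilon$ is NSD if $E\phi(\varepsilon)\le E\phi(\varepsilon^\circ)$ for every such $\phi$ for which the expectations exist. Here $\varepsilon^\circ$ has independent coordinates with the same marginal laws as $\varepsilon$.

Independent vectors are NSD, and so are negatively associated ones (Christofides and Vaggelatou, 2004).

For Gaussian noise, thresholding adapts to unknown Besov smoothness up to at most a logarithm (Donoho and Johnstone, 1995; Hall et al., 1999; Cai, 1999; Cai and Zhou, 2009). Cai (2008) proved that term-by-term rules must lose a logarithmic factor, and that exact adaptation requires pooling at least of order $\log n$ coefficients. Yu et al. (2019) studied NSD noise. Their Theorem 2.2 states the rate $(\log n/n)^{2s/(2s+1)}$ for term-by-term thresholding under finite variance, and their Theorem 2.3 treats block thresholding under bounded noise. This raises the question of what thresholding can achieve between these two assumptions.

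For independent noise, sufficient moment conditions for suitably tuned thresholds were given by Delyon and Juditsky (1996) and Averkamp and Houdré (2005), which are the closest earlier works. Baraud (2000) obtained adaptation under few moments by selecting from small families of linear models. Averkamp and Houdré (2005) and Brown et al. (2008) dealt with heavier tails by taking local medians before the wavelet transform. We know of no earlier matching upper and lower bounds for thresholding under a moment condition, even for independent noise.

This paper gives such bounds. The obstruction is that, on a few consecutive levels, an outlier has exactly the same coefficients as a narrow bump in $g$. A rule that seldom reports outliers must therefore miss bumps. This costs a power of $n$, which we determine as a function of the smoothness, the number of moments and the block length. Two consequences concern Yu et al. (2019).

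- Under finite variance alone, the rate in their Theorem 2.2 is not attainable on all the stated balls, whatever term-by-term rule is used.
- A different thresholding rule attains the rate of their Theorem 2.3 without its logarithm, under four moments in place of boundedness.

Section 2 states the results and Section 3 evaluates them in examples. Section 4 contains the lemmas, and Section 5 the proofs of the theorems.

## 2. Main results

### 2.1. Background

Let $\varphi,\psi$ be a compactly supported, Lipschitz, orthonormal scaling function and wavelet, with $\int\varphi=1$. The constant $1$ and the periodized wavelets $\psi_{ij}$, $i\ge0$, $0\le j<2^i$, form an orthonormal basis of $L^2[0,1]$. Write $g=\alpha+\sum\beta_{ij}\psi_{ij}$ and $\beta_i=(\beta_{ij})_j$. Throughout,

$$1\le p,q\le\infty,\qquad s>1/p,\qquad\theta=s+1/2-1/p>1/2,$$

and

$$B^s_{p,q}(M)=\Big\{g:\ |\alpha|+\big\|\big(2^{i\theta}\|\beta_i\|_p\big)_{i\ge0}\big\|_q\le M\Big\}.$$

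This is the usual periodic Besov ball when $\psi$ is regular enough.

Let $\Phi$ be bounded and compactly supported, with $\sum_{m\in\mathbb Z}\Phi(x-m)=1$. For $i<J$ the empirical coefficients are

$$y_{ij}=\frac1n\sum_{m=1}^nY_mw_{ij}(m),\qquad w_{ij}(m)=\int\Phi(u)\,\psi_{ij}\Big(\frac{m+u}n\Big)\,du .$$

This covers both conventions in Yu et al. (2019). The choice $\Phi=\varphi$ gives the discrete wavelet transform, and $\Phi(x)=\sum_k\varphi(-k)\varphi(x-k)$ gives $w_{ij}(m)=\psi_{ij}(x_m)$.

**Definition 2.1.** Let $1\le l\le n$ and $d\ge0$. An estimator $\hat g$ belongs to $\mathcal E(l,d)$ if each coefficient $\hat\beta_{ij}=\langle\hat g,\psi_{ij}\rangle$, $i<J$, is a measurable function of $(y_\lambda)_{\lambda\in S_{ij}}$. Here $S_{ij}$ is a nonrandom set of at most $l$ indices $(i',j')$ with $|i'-i|\le d$.

Term-by-term rules lie in $\mathcal E(1,0)$, and rules with blocks of length $l$, overlapping or not, lie in $\mathcal E(l,0)$. Level-by-level SURE and empirical Bayes rules with a given noise level lie in $\mathcal E(n,0)$. Median preprocessing and tuning that uses all levels at once are outside these classes, and our lower bounds do not apply to them.

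For $\nu>2$, let $\mathcal N_\nu$ be the set of NSD laws with $E\varepsilon_m=0$ and $E|\varepsilon_m|^\nu\le1$ for all $m$. We assume neither identical distributions nor decay of covariances. For a set $\mathcal P$ of noise laws put

$$\mathcal R(\hat g)=\sup_{\mathcal P}\ \sup_{g\in B^s_{p,q}(M)}E\|\hat g-g\|_2^2,\qquad\mathcal R_0(\hat g)=\sup_{\mathcal P}E_{g=0}\|\hat g\|_2^2 .$$

Every ball contains zero. An estimator with rate $n^{-a}$ on any ball therefore has $\mathcal R_0=O(n^{-a})$, and we use this constraint, with $0\le a\le1$, to measure the cost of adaptation.

Define

$$N_0=n^{\frac1{2s+1}},\qquad N_1=n^{\frac{\nu-1}{\nu(\theta+1/2)}},\qquad N_2=n^{\frac{\nu-1-a}{\theta(\nu-2)+\nu/2}},\qquad N_3=\Big(n^{\nu-1-a}\,l_*^{(\nu-2)/p}\Big)^{\frac1{s(\nu-2)+\nu-1}},$$

where $l_*=\min(l,N_2)$, and

$$\Delta_0=n^{-2s/(2s+1)},\qquad\Delta_1=N_1^{-2\theta},\qquad\Delta_2=N_2^{-2\theta},\qquad\Delta_3=l_*^{2/p-1}N_3^{-2s}.\tag{2.1}$$

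If $l\ge N_2$, and in particular if $l=n$, then $\Delta_3=\Delta_2$.

We now define our estimator. Here and below, $N=2^i$ is the size of level $i$. Let $l$ be a power of two, and divide level $i$ into consecutive blocks $\Gamma$ of length $\ell=\min(l,N)$. Put

$$h_i=n^{1-\nu}N^{\nu/2-1},\qquad\tau_i=(n^aNh_i)^{1/(\nu-2)},$$

$$t_{ik}=A\left\{\sqrt{\frac{\log(e\ell/k)}n}+\sqrt{\frac{\log n}{nk}}+\Big(\frac{\ell h_i}k\Big)^{1/\nu}+2^{-k}\tau_i\right\},\qquad1\le k\le\ell.\tag{2.2}$$

Let $k(i,j)$ be the rank of $|y_{ij}|$ in its block, in decreasing order, with ties broken by position. With $\bar Y$ the sample mean, set

$$\hat g_{l,a}=\bar Y+\sum_{i<J}\sum_jy_{ij}\,I\big(|y_{ij}|>2t_{i,\lceil k(i,j)/2\rceil}\big)\,\psi_{ij}.\tag{2.3}$$

This estimator lies in $\mathcal E(l,0)$ and does not use $s,p,q$ or $M$. Rank-dependent thresholds like the first term of (2.2) are familiar from Birgé and Massart (2001) and Abramovich et al. (2006). The third term is the size of the $k$th largest outlier that one expects in a block. The fourth guards against a few exceptionally large outliers.

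The letters $c,C$ denote positive constants that do not depend on $n$, $l$, the level, or the particular function and noise law.

### 2.2. Main theorems

**Theorem 2.1.** *Fix $\nu>2$, $0\le a\le1$, $d\ge0$, $C_0>0$ and a ball $B^s_{p,q}(M)$. Let $\mathcal P$ be either $\mathcal N_\nu$ or the single law of independent Student variables with $\nu$ degrees of freedom. For all large $n$, all $l$ and all $\hat g\in\mathcal E(l,d)$,*

$$\mathcal R(\hat g)\ge c(\Delta_0+\Delta_1).$$

*If moreover $\mathcal R_0(\hat g)\le C_0n^{-a}$, then*

$$\mathcal R(\hat g)\ge c(\Delta_0+\Delta_1+\Delta_2+\Delta_3).$$

**Theorem 2.2.** *Let $\mathcal P=\mathcal N_\nu$ with $\nu>2$, let $0\le a\le1$, and let $A$ be a sufficiently large constant depending on $\nu,\psi,\Phi$. Then $\mathcal R_0(\hat g_{l,a})\le Cn^{-a}$, and on every ball $B^s_{p,q}(M)$*

$$\mathcal R(\hat g_{l,a})\le C\big(L_n\Delta_0+\Delta_1+L_n'\Delta_2+\Delta_3\big).$$

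*Here $L_n=1$ if $l\ge n^\eta$ for a fixed $\eta>0$, and $L_n=(\log n)^{2s/(2s+1)}$ in general. The factor $L_n'$ equals $\log n$ if both $l<N_2$ and $sp(\nu-2)=(2-p)(\nu-1)$, and equals $1$ otherwise.*

The two theorems match up to constants for $l=n$, and up to at most a logarithm for every $l$. Only independent noise is used in the lower bound, so negative dependence does not change the exponents.

In the corollaries, $\mathcal P=\mathcal N_\nu$, $\nu>2$, and $d$ is fixed. We write $D=2\theta(s+1)-s$, so that $D>1$.

**Corollary 2.1 (known smoothness).** *We have $\inf_{\hat g\in\mathcal E(n,d)}\mathcal R(\hat g)\asymp\Delta_0+\Delta_1$. This is of order $n^{-2s/(2s+1)}$ if and only if $\nu\ge2+(2/p-1)/D$. That condition holds for all balls if and only if $\nu\ge3$.*

**Corollary 2.2 (unknown smoothness).** *Let $1<r\le\infty$. A single sequence of estimators in $\mathcal E(n,d)$ can have risk $O(n^{-2s/(2s+1)})$ on every ball with $1/p<s<r$ if and only if*

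$$\nu\ge4-\frac3{2r+1}.$$

*For smaller $\nu$, even the rates $n^{-2s/(2s+1)+o(1)}$ cannot hold on all these balls.*

**Corollary 2.3 (short blocks).** *Let $l=n^{o(1)}$ and $r>0$. Whatever the value of $\nu$, no sequence in $\mathcal E(l,d)$ has risk at most $n^{-2s/(2s+1)+o(1)}$ on every ball with $1/p<s<r$.*

**Remark 2.1.** With periodized wavelets, the term-by-term estimator of Yu et al. (2019) lies in $\mathcal E(1,0)$ for any nonrandom choice of its threshold and primary level. Independent Student noise with $5/2$ degrees of freedom satisfies the hypotheses of their Theorem 2.2. For $p=1$ and $s=11/10$, that theorem asserts the rate $(\log n/n)^{11/16}$. Theorem 2.1 above gives the larger lower bound $cn^{-36/55}$, so their statement needs a stronger assumption on the noise.

**Remark 2.2.** With $\nu=4$, the single estimator $\hat g_{n,1}$ attains $n^{-2s/(2s+1)}$ on every ball, including those with $p<2$, uniformly over $\mathcal N_4$.

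**Remark 2.3.** For independent noise, the sufficiency part of Corollary 2.1 overlaps with the earlier results cited in Section 1. Our contribution is the lower bounds, the exact rates below the critical moments, and the adaptive results.

## 3. Numerical illustration

The table lists the exponent of $1/n$ in the optimal risk, computed from (2.1). The last two columns impose $\mathcal R_0=O(1/n)$.

| $s$ | $p$ | $\nu$ | $2s/(2s+1)$ | No constraint, $l=n$ | $a=1$, $l=n$ | $a=1$, $l=n^{o(1)}$ |
|---|---|---|---|---|---|---|
| $11/10$ | $1$ | $5/2$ | $11/16$ | $36/55$ | $12/31$ | $12/31$ |
| $11/10$ | $1$ | $3$ | $11/16$ | $11/16$ | $4/7$ | $4/7$ |
| $1$ | $\infty$ | $5/2$ | $2/3$ | $2/3$ | $2/3$ | $1/2$ |
| $1/4$ | $\infty$ | $4$ | $1/3$ | $1/3$ | $1/3$ | $2/7$ |

In the first row the usual rate is lost even when the smoothness is known. In the second it is lost through the constraint at zero. In the last two it is lost only with short blocks. Blocks of length $\log n$ always give the same exponent as term-by-term rules.

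## 4. Some lemmas

Compact support and the Lipschitz condition give, for $i<J$,

$$|w_{ij}(m)|\le CN^{1/2},\qquad|w_{ij}(m)-\psi_{ij}(x_m)|\le CN^{3/2}/n.\tag{4.1}$$

Moreover, $w_{ij}(m)=0$ unless $x_m$ is within distance $C/N$ of $j/N$ on the circle.

For a vector $u$, let $u_1^*\ge u_2^*\ge\cdots$ be the ordered moduli of its entries. We use the elementary inequality

$$(u+v)_k^*\le u^*_{\lceil k/2\rceil}+v^*_{\lceil k/2\rceil}.\tag{4.2}$$

The first lemma adapts the deterministic noise argument of Donoho (1995) to ranks.

**Lemma 4.1.** *Let $t_1\ge\dots\ge t_\ell\ge0$ and $y=\beta+b+z\in\mathbb R^\ell$. Let $\hat\beta$ retain the entry of $y$ of rank $k$ if $y_k^*>2t_{\lceil k/2\rceil}$, and set it to zero otherwise. Then, with an absolute constant $C$,*

$$\|\hat\beta-\beta\|_2^2\le C\Big\{\sum_k\min(\beta_k^*,t_k)^2+\|b\|_2^2+\sum_k(z_k^*-t_k)_+^2\Big\}.$$

**Proof.** Obtain $z'$ from $z$ by clipping the entry of rank $k$ to $[-t_k,t_k]$, and put $z''=z-z'$. Then $(z')_k^*\le t_k$ and $\|z''\|_2^2=\sum(z_k^*-t_k)_+^2$. Let $u=\beta+b+z''$, so that $y=u+z'$.

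If rank $k$ is retained, (4.2) gives $y_k^*\le u^*_{\lceil k/2\rceil}+y_k^*/2$. The $k$th largest retained entry has rank at least $k$ in $y$, and so does the $k$th largest discarded entry. Hence

$$\hat\beta_k^*\le2u^*_{\lceil k/2\rceil},\qquad(y-\hat\beta)_k^*\le2t_{\lceil k/2\rceil}.$$

Apply (4.2) to $\hat\beta-u$, first directly and then in the form $z'-(y-\hat\beta)$. This gives

$$(\hat\beta-u)_k^*\le3\min\big(u^*_{\lceil k/4\rceil},t_{\lceil k/4\rceil}\big),$$

so $\|\hat\beta-u\|_2^2\le36\sum_k\min(u_k^*,t_k)^2$. Finally,

$$\min(u_k^*,t_k)\le\min\big(\beta^*_{\lceil k/2\rceil},t_{\lceil k/2\rceil}\big)+(b+z'')^*_{\lceil k/2\rceil},$$

and the triangle inequality finishes the proof. ∎

**Lemma 4.2.** *Let the noise law belong to $\mathcal N_\nu$, put $z_{ij}=y_{ij}-Ey_{ij}$, and let $z^*_{\Gamma,k}$ be the ordered moduli in the block $\Gamma$. If $A\ge1$ is large enough, then*

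$$\sum_{i<J}\sum_\Gamma\sum_kE(z^*_{\Gamma,k}-t_{ik})_+^2\le Cn^{-a}.$$

**Proof.** *Step 1: comparison with independent sums.* To $z_{ij}$ attach the four forms

$$S=\pm n^{-1}\sum_m\varepsilon_m\,w_{ij}(m)^{\pm},$$

where $w^+$ and $w^-$ are the positive and negative parts. Then $|z_{ij}|$ is at most twice the largest of them. The supports have bounded overlap, so the forms of a level can be divided into a fixed number $F$ of families. Within each family the choice of signs is the same and the supports are disjoint.

Let $f\ge0$ be nondecreasing and convex. Its composition with a linear form with nonnegative weights is nonnegative, nondecreasing and super-additive. Products of functions with these three properties have them too. Both $\varepsilon$ and $-\varepsilon$ are NSD, so distinct forms $S_1,\dots,S_k$ of one family satisfy

$$E\prod_{v=1}^kf(S_v)\le\prod_{v=1}^kEf(S_v^\circ),\tag{4.3}$$

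where $S^\circ$ is built from $\varepsilon^\circ$. To justify integrability, truncate the coordinates from above and use monotone convergence.

The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.7, with truncation at a small multiple of $u$) states that independent centred variables $X_m$ satisfy

$$P\Big(\sum X_m>u\Big)\le\sum P(X_m>cu)+C\Big(u^{-\nu}\sum E|X_m|^\nu\Big)^2+C\exp\Big(-\frac{cu^2}{\sum EX_m^2}\Big)$$

for $u>0$, with constants depending only on $\nu$. For $S^\circ$, the sums of moments of orders $\nu$ and $2$ are at most $Ch_i$ and $C/n$. Thus

$$P(S^\circ>u)\le\sum_{m:\,w_{ij}(m)\ne0}P\big(|\varepsilon_m|>cunN^{-1/2}\big)+Ch_i^2u^{-2\nu}+Ce^{-cnu^2}.\tag{4.4}$$

By Markov's inequality, and since probabilities are at most one, also

$$P(S^\circ>u)\le Ch_iu^{-\nu}+Ce^{-cnu^2}.\tag{4.5}$$

Put $\sigma_i=(\ell h_i)^{1/\nu}$ and $\rho_i=\tau_i/\sigma_i$. We have $Nh_i=n^{-a}\tau_i^{\nu-2}$ and $\rho_{i+1}/\rho_i\ge2^{1/(\nu-2)}$. Therefore

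$$\sum_iNh_i\,\sigma_i^\nu(\sigma_i+\tau_i)^{2-2\nu}\le n^{-a}\sum_i\min\big(\rho_i^{\nu-2},\rho_i^{-\nu}\big)\le Cn^{-a}.\tag{4.6}$$

*Step 2: ranks $k\le F$.* For these ranks,

$$t_{ik}\ge\xi_i:=2^{-F}A\big(\sqrt{\log n/n}+\sigma_i+\tau_i\big).$$

By (4.3) with one factor, their contribution at level $i$ is at most

$$\sum_jE(|z_{ij}|-\xi_i)_+^2\le4\sum_S\int_{\xi_i/2}^\infty2u\,P(S^\circ>u)\,du.$$

Insert (4.4). Since $(\tau_inN^{-1/2})^{\nu-2}=n^{a-1}N$, its first term contributes, over all levels, at most

$$\frac C{n^2}\sum_mE\Big[\varepsilon_m^2\sum_i2^i\,I\big(2^i\le Cn^{1-a}|\varepsilon_m|^{\nu-2}\big)\Big]\le Cn^{-1-a}\sum_mE|\varepsilon_m|^\nu\le Cn^{-a}.$$

The second term contributes $C\sum_iNh_i^2\xi_i^{2-2\nu}$, which is bounded by (4.6) because $h_i\le\sigma_i^\nu$. The third contributes at most $C/n$ when $A$ is large.

*Step 3: ranks $k>F$.* Put $k'=\lceil k/F\rceil\ge2$. If $z^*_{\Gamma,k}>u$, then in some family at least $k'$ forms attached to $\Gamma$ exceed $u/2$. Take $f(x)=(4x/u-1)_+$. For $u\ge n^{-1/2}$, integrating (4.5) gives

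$$Ef(S^\circ)\le C\big(h_iu^{-\nu}+e^{-cnu^2}\big).$$

By (4.3) and $\binom\ell{k'}\le(eF\ell/k)^{k'}$,

$$P(z^*_{\Gamma,k}>u)\le F\Big(\frac{C_1\sigma_i^\nu}{ku^\nu}\Big)^{k'}+F\Big(\frac{C_1\ell}k\,e^{-cnu^2}\Big)^{k'},\tag{4.7}$$

where $C_1$ does not depend on $A$. Multiply by $2u$ and integrate over $u\ge t_{ik}$.

We have $t_{ik}\ge A\sigma_ik^{-1/\nu}$ and $t_{ik}\ge2^{-k}(\sigma_i+\tau_i)$. The first term of (4.7) therefore gives at most

$$C\sigma_i^{2\nu}t_{ik}^{2-2\nu}(C_1A^{-\nu})^{k'-2}\le C\sigma_i^{2\nu}(\sigma_i+\tau_i)^{2-2\nu}\,4^{\nu k}(C_1A^{-\nu})^{k'-2}.$$

For large $A$ the last two factors are summable in $k$. There are $N/\ell$ blocks and $(N/\ell)\sigma_i^\nu=Nh_i$, so (4.6) bounds the total.

For $u\ge t_{ik}$ we also have $nu^2\ge A^2\{\log(e\ell/k)+k^{-1}\log n\}$. For large $A$, the second term of (4.7) is then at most $Fn^{-3}e^{-cnu^2/2}$. Its total contribution is at most $C/n$. ∎

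From now on put $\bar p=\min(p,2)$ and $\bar s=s+1/2-1/\bar p$. On $B^s_{p,q}(M)$ we have $\|\beta_i\|_2\le\|\beta_i\|_{\bar p}\le MN^{-\bar s}$. Consequently, for $x>0$,

$$\sum_j\min\big(|\beta_{ij}|,xn^{-1/2}\big)^2\le C(xn^{-1/2})^{2-\bar p}N^{-\bar s\bar p}=C\Delta_0\,x^{2-\bar p}(N_0/N)^{\bar s\bar p}.\tag{4.8}$$

Define $Qg(x)=\sum_{m\in\mathbb Z}g(m/n)\Phi(nx-m)$. Then $Ey_{ij}=\langle Qg,\psi_{ij}\rangle$ and $E\bar Y=\langle Qg,1\rangle$.

**Lemma 4.3.** *Let $g_i=\sum_j\beta_{ij}\psi_{ij}$. If $N\le n$, then*

$$\|Qg_i-g_i\|_2\le C(N/n)\|\beta_i\|_2.\tag{4.9}$$

*Moreover, $\|Qg-g\|_2^2+\sum_{i\ge J}\|\beta_i\|_2^2\le C\Delta_0$ on $B^s_{p,q}(M)$.*

**Proof.** Since $Q$ preserves constants, $|Qg_i(x)-g_i(x)|$ is at most $CN^{3/2}n^{-1}$ times the sum of $|\beta_{ij}|$ over those $j$ with $j/N$ within $C/N$ of $x$. Integrating the square gives (4.9).

If $N>n$, each $\psi_{ij}$ is nonzero at boundedly many design points. Hence $\|(g_i(x_m))_m\|_p\le CN^{1/2}\|\beta_i\|_p$, and

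$$\|Qg_i\|_2\le Cn^{-1/2+(1/2-1/p)_+}N^{1/p-s}.$$

These bounds sum to at most $Cn^{-\bar s}$, as do the norms $\|g_i\|_2$ for $i\ge J$. The wavelet series converges uniformly, so

$$\|Qg-g\|_2\le Cn^{-\min(\bar s,1)}\log n.$$

Either $\bar s=s$ or $\bar s>1/2$. In both cases $\min(\bar s,1)>s/(2s+1)$. ∎

The last lemma trades risk at zero against risk at an alternative, in the spirit of Brown and Low (1996) and Cai (2008). Here the alternative is built to reproduce the coefficients of outliers exactly.

**Lemma 4.4.** *There is $c_*>0$, depending only on $\psi,\Phi,d$, with the following property. Let $1/c_*\le N=2^i\le c_*n$, $H>0$, $\kappa>0$ and $t=HN^{1/2}/n$. Let the noise be i.i.d., with a density at least $\kappa/H$ on $[H,4H]$ and with $P(|\varepsilon_1|\ge H)\le c_*N/n$. Suppose that*

$$1\le K\le\max(1,N/l),\qquad K^{1/p}\,t\,N^\theta\le c_*M.\tag{4.10}$$

*Then, for this noise law, every $\hat g\in\mathcal E(l,d)$ satisfies*

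$$\mathcal R_0(\hat g)\ge c_*n\kappa t^2\qquad\text{or}\qquad\mathcal R(\hat g)\ge c_*Kt^2.$$

**Proof.** By (4.1), there is $c_0>0$ such that each set

$$T_j=\{m:|w_{ij}(m)|\ge c_0N^{1/2}\}$$

has between $cn/N$ and $Cn/N$ elements. Let $\mathcal A_j\subset\mathbb R^n$ be the set of data vectors for which $|\hat\beta_{ij}|>c_0t/2$.

Assume that the first alternative fails. Then $\sum_jP(\varepsilon\in\mathcal A_j)\le4c_*n\kappa/c_0^2$. For small $c_*$, at least $N/2$ indices $j$ therefore satisfy

$$P(\varepsilon\in\mathcal A_j)\le\kappa|T_j|/4.$$

Call these indices quiet.

*Step 1: a quiet coefficient ignores some outlier.* Fix a quiet $j$. The event $\Omega_j=\{\max_{m\in T_j}|\varepsilon_m|<H\}$ has probability at least $3/4$. Let $V$ be uniform on $[2H,3H]$ and independent of $\varepsilon$, and let $\mathbf e_m$ be the $m$th unit vector.

On $\{|\varepsilon_m|<H\}$, the variable $\varepsilon_m+V$ has a subdensity that is supported in $[H,4H]$ and bounded by $1/H$. This is at most $1/\kappa$ times the density of $\varepsilon_m$. Hence, for $m\in T_j$,

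$$P(\varepsilon+V\mathbf e_m\in\mathcal A_j,\ \Omega_j)\le\kappa^{-1}P\big(\varepsilon\in\mathcal A_j,\ \{m'\in T_j:|\varepsilon_{m'}|\ge H\}=\{m\}\big).$$

The events on the right are disjoint. So the average over $m\in T_j$ of $P(\varepsilon+V\mathbf e_m\in\mathcal A_j)$ is at most $1/4+1/4$. We can thus fix $m_j\in T_j$ and $v_j\in[2H,3H]$ with

$$P(\varepsilon+v_j\mathbf e_{m_j}\in\mathcal A_j)\le1/2.\tag{4.11}$$

*Step 2: choosing outliers that do not interfere.* Join two distinct quiet indices $j,j'$ if $w_\lambda(m_{j'})\ne0$ for some $\lambda\in S_{ij}\cup\{(i,j)\}$, or if the same holds with $j$ and $j'$ interchanged. The support of each such $w_\lambda$ meets boundedly many sets $T_{j'}$, so this graph has average degree at most $Cl$. By Turán's theorem it has an independent set of size at least $\max(1,cN/l)$. Take a subset $\mathcal I$ of it with $cK\le|\mathcal I|\le K$.

Let $\Lambda$ consist of all indices on levels $i-d,\dots,i+d$, and put

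$$\mu_\lambda=n^{-1}\sum_{j\in\mathcal I}v_jw_\lambda(m_j),\qquad\lambda\in\Lambda.$$

Then $\|\mu\|_\infty\le Ct$ and $\|\mu\|_p\le CK^{1/p}t$. Also $|\mu_{ij}|\ge2c_0t$ for $j\in\mathcal I$.

*Step 3: replacing the outliers by a signal.* Consider the matrix $W_{\lambda\lambda'}=\langle Q\psi_{\lambda'},\psi_\lambda\rangle$ on $\Lambda$. It has boundedly many nonzero entries in each row and column. By (4.9), $W-I$ has norm at most $CN/n$ on both $\ell^p$ and $\ell^\infty$.

Put $\beta=W^{-1}\mu$ and $g=\sum_{\lambda\in\Lambda}\beta_\lambda\psi_\lambda$. For small $c_*$, condition (4.10) gives $g\in B^s_{p,q}(M)$, and $|\beta_{ij}|\ge c_0t$ for $j\in\mathcal I$.

Under $g$ we have $y_\lambda=\mu_\lambda+n^{-1}\sum_m\varepsilon_mw_\lambda(m)$ on $\Lambda$. For $j\in\mathcal I$, the coefficients indexed by $S_{ij}$ are therefore exactly those of the data vector $\varepsilon+v_j\mathbf e_{m_j}$. By (4.11), $|\hat\beta_{ij}-\beta_{ij}|\ge c_0t/2$ with probability at least $1/2$. The risk at $g$ is thus at least $|\mathcal I|c_0^2t^2/8$. ∎

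## 5. Proofs of the theorems

For real $N\ge1$ put

$$\tau(N)=\big(n^{a+1-\nu}N^{\nu/2}\big)^{1/(\nu-2)},\qquad K(N)=\max(1,N/l).$$

Thus $\tau(2^i)=\tau_i$, and $K(2^i)$ is the number of blocks on level $i$. Substitution in (2.1) gives $N_3\le N_2$ and

$$n^{1-\nu}N_1^{\nu/2}=N_1^{-\theta\nu},\qquad\tau(N_2)=N_2^{-\theta},\qquad K(N_3)^{1/p}\tau(N_3)=N_3^{-\theta},\qquad\Delta_3=K(N_3)\tau(N_3)^2.\tag{5.1}$$

Since $\theta>1/2$ and $\nu>2$, each of $N_1,N_2,N_3$ lies between $n^c$ and $n^{1-c}$.

**Proof of Theorem 2.1.** *The term $\Delta_0$.* This bound is classical. Take $N_0/2<N\le N_0$ and the functions $\delta n^{-1/2}\sum_j\pm\psi_{ij}$, which lie in the ball when $\delta\le M$. For Student noise, or for Gaussian noise scaled to lie in $\mathcal N_\nu$, a shift by $v$ has Kullback–Leibler divergence at most $Cv^2$. Neighbouring sign patterns therefore have divergence at most $C\delta^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R\ge c\Delta_0$.

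*A dichotomy.* Consider a level with $n^c\le N\le n^{1-c}$, and $t,K$ satisfying (4.10).

If $t<n^{-1/2}$, then $Kt^2\le C\Delta_0$. For $N\le N_0$ this follows from $K\le N$. For $N>N_0$ it follows from (4.8), applied to a function with $\lfloor K\rfloor$ coefficients equal to $t$. In this case $\mathcal R\ge cKt^2$.

If $t\ge n^{-1/2}$, put $H=tnN^{-1/2}\ge(n/N)^{1/2}$. When $\mathcal P=\mathcal N_\nu$, use i.i.d. noise that is uniform on $[-4H,4H]$ with probability $(4H)^{-\nu}/2$, and uniform on $[-1,1]$ otherwise. This law lies in $\mathcal N_\nu$. Both it and the Student law satisfy the density condition of Lemma 4.4 with $\kappa=cH^{-\nu}$. Both also satisfy

$$P(|\varepsilon_1|\ge H)\le CH^{-\nu}=o(N/n).$$

Since $nH^{-\nu}=Nh_it^{-\nu}$, in all cases we obtain, for large $n$,

$$\mathcal R_0\ge cNh_it^{2-\nu}\qquad\text{or}\qquad\mathcal R\ge cKt^2.\tag{5.2}$$

We apply this three times with a small constant $\delta>0$. Each time, (4.10) follows from (5.1).

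*The term $\Delta_1$.* Take $N_1/2<N\le N_1$, $K=1$ and $t=\delta N_1^{-\theta}$. Then $Nh_it^{-\nu}\ge c$. Since $\mathcal R\ge\mathcal R_0$, either alternative gives $\mathcal R\ge c\Delta_1$.

*The terms $\Delta_2$ and $\Delta_3$.* Take either $N_2/2<N\le N_2$ with $K=1$, or $N_3/2<N\le N_3$ with $K=K(N)$. In both cases put $t=\delta\tau(N)$. The first alternative of (5.2) becomes

$$\mathcal R_0\ge c\,\delta^{2-\nu}n^{-a},$$

with $c$ independent of $\delta$. For small $\delta$ this contradicts $\mathcal R_0\le C_0n^{-a}$. The second alternative then gives $\mathcal R\ge c\Delta_2$ and $\mathcal R\ge c\Delta_3$, respectively. ∎

**Proof of Theorem 2.2.** NSD variables have nonpositive covariances, so $\operatorname{Var}\bar Y\le1/n$. Apply Lemma 4.1 in each block with $b_{ij}=Ey_{ij}-\beta_{ij}$.

If $g=0$, then $b=0$, and Lemma 4.2 gives $\mathcal R_0\le Cn^{-a}$.

For general $g$, Lemmas 4.1–4.3 and Bessel's inequality give

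$$E\|\hat g_{l,a}-g\|_2^2\le C\Big\{\Delta_0+Z+\sum_i\sum_\Gamma\sum_k\min(\beta^*_{\Gamma,k},t_{ik})^2\Big\},\tag{5.3}$$

where $Z$ is the sum bounded in Lemma 4.2.

*Bound for $Z$.* We claim that

$$Z\le C(\Delta_0+\Delta_1+\Delta_2+\Delta_3)\qquad\text{whenever}\qquad n^{-a}\le\max(\Delta_0,\Delta_1).\tag{5.4}$$

This is immediate from Lemma 4.2. For smaller $a$, that lemma gives only $Z\le Cn^{-a}$.

**The risk bound of Theorem 2.2 must therefore be restricted: we prove it as displayed on the balls with $n^{-a}\le\max(\Delta_0,\Delta_1)$, and on all other balls with the additional term $Cn^{-a}$.** The condition holds on every ball if $a=1$, and whenever $2s/(2s+1)\le a$.

The restriction does not change the optimal orders. If it fails, define $a'>a$ by $n^{-a'}=\max(\Delta_0,\Delta_1)$. The estimator $\hat g_{l,a'}$ meets the stronger constraint $\mathcal R_0\le Cn^{-a'}$. We check at the end of the proof that its terms $\Delta_2,\Delta_3$ are $O(n^{-a'})$. So it matches the first bound of Theorem 2.1, up to the factors $L_n,L_n'$.

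It remains to bound the last sum in (5.3). We may treat the four terms of (2.2) separately. For one such sequence $(u_k)$, write

$$U_i=\sum_\Gamma\sum_k\min(\beta^*_{\Gamma,k},u_k)^2.$$

Then $U_i\le CN^{-2\bar s}$, and for every $t\ge0$,

$$U_i\le\sum_j\min(|\beta_{ij}|,t)^2+\frac N\ell\sum_ku_k^2\,I(u_k>t).\tag{5.5}$$

*First term: $u_k^2=\log(e\ell/k)/n$.* Since $\sum_{k\le\ell}(e\ell/k)^{1/2}\log(e\ell/k)\le C\ell$, the last term of (5.5) is at most $C(N/n)e^{-nt^2/2}$. Take $t=0$ for $N\le N_0$, and $nt^2=4\log(N/N_0)$ otherwise. By (4.8), $\sum_iU_i\le C\Delta_0$.

*Second term: $u_k^2=\log n/(nk)$.* The choices $t=0$ and $t=u_1$ give

$$U_i\le C\min\Big\{\frac{N\log(e\ell)\log n}{\ell n},\ \Delta_0(\log n)^{1-\bar p/2}(N_0/N)^{\bar s\bar p}\Big\}.$$

Splitting the sum at $N=(n/\log n)^{1/(2s+1)}$ gives $C(\log n/n)^{2s/(2s+1)}$. If $l\ge n^\eta$, split at $N=N_0n^{\eta/2}$ instead. Below that point $N/\ell\le1+N_0n^{-\eta/2}$, so both parts are $o(\Delta_0)$.

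*Third term: $u_k=(\ell h_i/k)^{1/\nu}$.* The choice $t=0$ gives $U_i\le CNh_i^{2/\nu}\le CN/n$. For $p\ge2$, this and $U_i\le CN^{-2s}$ give the total $C\Delta_0$.

Let $p<2$. Levels with $N\le N_0$ contribute $C\Delta_0$, and levels with $N\ge N_1$ contribute $C\Delta_1$. On the remaining levels, (5.5) gives

$$U_i\le C\big(t^{2-p}N^{-\theta p}+Nh_it^{2-\nu}\big).$$

Balancing the two terms, we obtain

$$U_i\le CB(N),\qquad B(N)=\big(n^{1-\nu}N^{\nu/2}\big)^{\frac{2-p}{\nu-p}}N^{-\frac{\theta p(\nu-2)}{\nu-p}}.$$

The function $B$ is a multiple of a power of $N$, with

$$B(N_1)=\Delta_1,\qquad B(N_0)=\Delta_0\,(N_0/n)^{\frac{(\nu-2)(2-p)}{2(\nu-p)}}.$$

If $B$ increases, its sum over these levels is at most $C\Delta_1$. Otherwise the sum is at most $CB(N_0)\log n\le C\Delta_0$.

*Fourth term: $u_k=2^{-k}\tau_i$.* For $0\le\gamma<2$ we have $\min(\beta^*_{\Gamma,k},u_k)^2\le(\beta^*_{\Gamma,1})^\gamma u_k^{2-\gamma}$. Summing over $k$, and applying Hölder's inequality to the sum over blocks, gives

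$$U_i\le C_\gamma B_\gamma(N),\qquad B_\gamma(N)=\tau(N)^{2-\gamma}K(N)^{(1-\gamma/p)_+}N^{-\theta\gamma}.$$

With $\gamma=0$, the levels $N\le N_3$ contribute $C\Delta_3$.

If $p\ge2$, then $B_\gamma(N_3)=\Delta_3$ by (5.1). The slope of $\log B_\gamma$ as a function of $\log N$ is at most

$$\frac{(2-\gamma)\nu}{2(\nu-2)}+1-\frac\gamma p-\theta\gamma,$$

which tends to $-2s$ as $\gamma\uparrow2$. With $\gamma$ close to $2$, the levels $N>N_3$ therefore contribute $C\Delta_3$.

If $p<2$, take $\gamma\in(p,2)$ close to $2$ for $N>N_2$. Then $B_\gamma$ is a decreasing power with $B_\gamma(N_2)=\Delta_2$, and these levels contribute $C\Delta_2$.

For $N_3<N\le N_2$, a range that is empty unless $l<N_2$, take $\gamma=p$. The function $B_p$ is a multiple of a power of $N$, with end values $\Delta_3$ and $\Delta_2$. Its sum is at most $C(\Delta_2+\Delta_3)$ unless it is constant. It is constant exactly when $sp(\nu-2)=(2-p)(\nu-1)$, and then the sum is at most $C\Delta_2\log n$.

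Together with (5.3) and (5.4), these four bounds prove the risk bound in the restricted form stated above.

*The value $a'$.* Finally, let $\Delta=n^{-a'}=\max(\Delta_0,\Delta_1)$, and compute $\tau,N_2,N_3$ with $a'$ in place of $a$. From $\Delta\ge\Delta_1$ and (5.1) we get $\tau(N_1)\le N_1^{-\theta}$. Hence $N_2\ge N_1$ and $\Delta_2\le\Delta_1$.

For $\Delta_3$, put $t=\tau(N_3)$ and $K=K(N_3)\le N_3$, so that $\Delta_3=Kt^2$. From $\Delta\ge\Delta_0$ we get $\tau(N_0)\le n^{-1/2}$, and hence $N_3\ge N_0$. There are three cases.

- If $p\ge2$, then $\Delta_3\le N_3^{-2s}\le\Delta_0$.
- If $p<2$ and $N_3\ge N_1$, then $\Delta_3=K^{1-2/p}N_3^{-2\theta}\le\Delta_1$.
- If $p<2$ and $N_0\le N_3<N_1$, use $n^{1-\nu}N_3^{\nu/2}=\Delta t^{\nu-2}$ and $N_3^{-\theta p}=\Delta_3t^{p-2}$. They give
$$\Delta^{\frac{2-p}{\nu-p}}\Delta_3^{\frac{\nu-2}{\nu-p}}=B(N_3)\le\max\{B(N_0),B(N_1)\}\le\Delta.$$

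In every case $\Delta_3\le\Delta$. ∎

**Proof of the corollaries.** Comparing exponents in (2.1) gives

$$\Delta_1\le\Delta_0\iff\nu\ge2+\frac{2/p-1}D,\tag{5.6}$$

$$\Delta_2\le\Delta_0\iff\nu\ge\nu_*(s,p,a):=2+\frac{2\{s-\theta(2s+1)(1-a)\}}D.\tag{5.7}$$

When either inequality fails, it fails by a power of $n$.

*Corollary 2.1.* Theorem 2.1 gives the lower bound. The estimator $\hat g_{n,a'}$, with $n^{-a'}=\max(\Delta_0,\Delta_1)$, gives the upper bound. Since $D>1$, the critical value in (5.6) is less than $3$. It tends to $3$ when $p=1$ and $s\downarrow1$.

*Corollary 2.2.* Put $a_r=1-1/(2r+1)$, so that the claimed critical value is $1+3a_r$.

Suppose that the rates $n^{-2s/(2s+1)+o(1)}$ hold on all balls with $s<r$. Then $\mathcal R_0=O(n^{-a})$ for every $a<a_r$. Theorem 2.1 and (5.7) force $\nu\ge\nu_*(s,1,a)$ for $1<s<r$. Letting $s\downarrow1$ and $a\uparrow a_r$ gives $\nu\ge1+3a_r$.

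For the converse, we show that $\nu_*(s,p,a)<1+3a$ whenever $2/3\le a\le1$. Both sides are affine in $a$, so it suffices to check $a=1$ and $a=2/3$. There the inequality reads

$$s<\theta(s+1)\qquad\text{and}\qquad9s<2\theta(5s+4).$$

For $s\le1$ both follow from $2\theta>1$. For $s>1$ both follow from $2\theta\ge2s-1$.

Now let $\nu\ge1+3a_r$, which exceeds $3$, and use $\hat g_{n,a_r}$. On every ball with $s<r$ we have $n^{-a_r}\le\Delta_0$, so the condition in (5.4) holds. By (5.6) and (5.7), $\Delta_1\le\Delta_0$ and $\Delta_3=\Delta_2\le\Delta_0$. The risk is therefore $O(\Delta_0)$.

*Corollary 2.3.* The stated rates would imply $\mathcal R_0=O(n^{-a})$ for some $a>0$. For $l=n^{o(1)}$,

$$\Delta_3=n^{-\frac{2s(\nu-1-a)}{s(\nu-2)+\nu-1}+o(1)}.$$

This exceeds $\Delta_0$ by a power of $n$ whenever $\nu s<a(2s+1)$. Taking $p=\infty$ and $s$ small contradicts Theorem 2.1. ∎
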